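# What a learned distance can achieve in smooth underdetermined inverse problems: exact criteria for the penalty method with an application to seismic imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance functionals are often learned with the aim of making an inverse problem convex. If the problem is underdetermined, they can be combined with a regularization term in a penalty method. We determine what the best data distance can achieve in this combination. We assume a smooth forward operator that is a submersion onto its range, a smooth strongly convex regularization term, and standard closedness and boundedness conditions. A distance that is convex for all data exists exactly when the operator is linear up to a change of data coordinates. The penalty method needs much less. If the constrained problem has nondegenerate solutions depending continuously on the data, then one change of data coordinates produces, for all data at once, a smooth path of global minimizers leading to the solution. If each solution set carries no further critical point of the regularization term, it also removes all spurious stationary points. Neither condition can be weakened within the class of smooth nondegenerate distances. For undiscretized acoustic full waveform inversion with finitely many data, we show that near generic velocities with non-zero sensitivity convexity is impossible, while spurious stationary points can be avoided.

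## 1. Introduction

Let $F\colon U\subset X\to Y$ be a nonlinear operator between real Hilbert spaces, and suppose that the equation

$$F(x)=y \tag{1}$$

is underdetermined. A solution is then selected with a strongly convex regularization term $R$:

$$\min_{x\in U} R(x),\qquad F(x)=y. \tag{2}$$

Hämmerling and Rieder [6] approach (2) by computing approximate stationary points of the penalty functionals

$$f_{v,y}(x):=R(x)+v\,d_y(x),\qquad d_y(x)=D(F(x),y), \tag{3}$$

for increasing $v$, starting each computation at the previous result. In full waveform inversion (FWI) the least-squares choice of $D$ has many local minima. They therefore use

$$D_\Phi(z,y):=\tfrac12\|\Phi(z)-\Phi(y)\|^2 \tag{4}$$

with a neural network $\Phi$, called a data converter in [5]. The network is meant to make $d_y$ convex, and the analysis in [6] assumes convexity on a set containing all solutions of (1).

Earlier work on the non-convexity of such functionals includes:

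- the design of distances that behave well under time shifts, by optimal transport [2] or by learning [5, 14, 16],
- convergence theory under local convexity of the distance [5, 6, 8],
- results for the unconverted operator under smallness conditions, such as continuation methods for the Tikhonov functional [13, 17] and the convexity of images of small balls [12].

These works provide sufficient conditions or numerical evidence for a chosen formulation. Once the distance is learned, a different question becomes natural:

*For which pairs $(F,R)$ is there a distance with which the penalty method works for all data, and what would a network have to learn to represent it?*

We answer this question for smooth $F$ and $R$ under Assumption 2.1, whose main requirement is that $F$ is a submersion onto its range. There are three meanings of "works", and each has an exact criterion.

| Requirement for all attainable data | Such a distance exists if and only if |
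|---|---|
| $d_y$ is convex. | $F$ is linear up to a diffeomorphism of the data (Theorem 2.4). |
| Every $f_{v,y}$ has just one stationary point, a nondegenerate global minimizer. | On each solution set, $R$ has just one critical point, a nondegenerate minimizer (Theorem 2.8). |
| A path of nondegenerate local minimizers leads from $v=0$ to a nondegenerate solution of (2). | Nondegenerate solutions of (2) can be chosen continuously in $y$ (Theorem 2.7). |

The last two rows refer to smooth distances with coercive Hessian on the diagonal. In both rows the same converter succeeds whenever any such distance does. It is independent of $v$ and $y$ and satisfies

$$\tfrac12\|\Phi(z)\|^2=V(z):=\min\{R(x):F(x)=z\}. \tag{5}$$

Thus the object to be convexified is the value function $V$ of the regularization term. Convexity of $d_y$ is unnecessary and often unattainable.

Two ingredients are known. Convexifying a value function by transforming the constraints appears in Li's work on duality gaps [10], which uses power transformations for inequality constrained programs. Extending a local quadratic normal form along a flow is a classical device, see [4] and, for gradient-dominated functions, the recent papers [1, 15]. We adapt it to the range of $F$, which may be incomplete and infinite-dimensional. To our knowledge, the three equivalences are new.

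The paper proceeds as follows.

- Section 2 proves the criteria. It also gives a sharp admissible radius around the prior and an obstruction for converters that act on each trace separately.
- Section 3 shows, in finite dimensions, that the inexact penalty method converges with the converter (5), and that small training errors do not create spurious stationary points in a given sublevel set.
- Section 4 treats the acoustic wave equation, and Appendix A separates the three criteria by examples.

## 2. Three criteria for the existence of a distance

Throughout, smooth means $C^\infty$. A quadratic form is *coercive* if it is bounded below by a positive multiple of the squared norm.

**Assumption 2.1.** *The set $U\subset X$ is open and convex, and the following hold.*

(A1) *$F\colon U\to Y$ is smooth, $\mathcal D:=F(U)$ is an embedded submanifold of $Y$, and $F'(x)$ maps $X$ onto the tangent space $T_{F(x)}\mathcal D$ for every $x\in U$.*

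(A2) *$R\colon U\to[0,\infty)$ is smooth and vanishes at some $\bar x\in U$. Its sublevel sets $K_c:=\{R\le c\}$ are closed in $X$, and for some $\mu>0$,*
$$R(x')\ge R(x)+\langle\nabla R(x),x'-x\rangle+\mu\|x'-x\|^2\quad\text{for all }x,x'\in U.$$

(A3) *On each $K_c$, the derivative $F'$ is bounded and $F$ is weakly sequentially closed.*

**Remark 2.2.**

(a) Condition (A1) holds if $F'(x)$ is always onto $Y$. If $\dim Y<\infty$, it holds locally wherever the rank of $F'$ is locally constant, which is the case on an open dense set. Condition (A3) is automatic if $\dim X<\infty$.

(b) All results can be localized. Replacing $U$ by $\{R<c\}$ and $R$ by the barrier $cR/(c-R)$ preserves Assumption 2.1. Within this set, it does not change the critical points of Definition 2.3 or their nondegeneracy.

(c) Ill-posed problems that violate the range conditions in (A1) are covered after adding the residual as an unknown. For smooth $F$ with (A2), (A3) and for $\alpha>0$, the pair
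$$\widetilde F(x,e)=F(x)+e,\qquad \widetilde R(x,e)=R(x)+\tfrac1{2\alpha}\|e\|^2$$
satisfies Assumption 2.1 on $U\times Y$. Problem (2) for this pair is Tikhonov regularization of (1) with parameter $\alpha$.

We call the solution sets $S_y:=F^{-1}(y)$ *fibres*. They are submanifolds with tangent spaces $\ker F'(x)$. Let $Q(x)$ be the orthogonal projector onto $\ker F'(x)$. Near any $x_*\in U$, the inverse function theorem provides *fibre coordinates*
$$(z,k)=\big(F(x),\,Q(x_*)(x-x_*)\big),$$
where $z$ is read in a chart of $\mathcal D$ when we differentiate. In particular,

$$\|(I-Q(x))h\|\le C\|F'(x)h\|\quad\text{for all }h\in X, \tag{6}$$

with $C$ locally uniform in $x$. The sets $K_c$ are closed, bounded and convex, hence weakly compact. By (A3), problem (2) has a solution for every $y\in\mathcal D$, and $\{V\le c\}=F(K_c)$ is closed in $Y$.

**Definition 2.3.** *A point $x\in U$ is **critical** if $Q(x)\nabla R(x)=0$. It is **nondegenerate** if, in addition, the Hessian of $R|_{S_{F(x)}}$ at $x$ is coercive.*

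*A **distance** is a function $D\colon\mathcal D\times\mathcal D\to[0,\infty)$ that is $C^1$ in its first argument $z$ and vanishes exactly on the diagonal. It is called*

- ***regular** if it is smooth and $\partial_z^2D(y,y)$ is coercive for all $y\in\mathcal D$;*
- ***convex** if $d_y$ is convex on $U$ for all $y\in\mathcal D$;*
- ***trap-free** if, for all $y\in\mathcal D$ and $v>0$, the functional $f_{v,y}$ has exactly one stationary point, and this point is a global minimizer with coercive Hessian;*
- ***continuable** if, for every $y\in\mathcal D$, there is a continuous path $[0,\infty]\ni v\mapsto x_{v,y}\in U$ such that $x_{v,y}$ is a stationary point of $f_{v,y}$ with coercive Hessian for $v<\infty$, and $x_{\infty,y}$ is a nondegenerate solution of (2).*

*A **converter** is a smooth diffeomorphism $\Phi$ of $\mathcal D$ onto a Hilbert space $Z$.*

The distance (4) is regular for every smooth injective $\Phi$ whose derivative is bounded below at each point, whatever the dimension of its target space. This includes least squares and all converters.

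We will repeatedly use the following fact. If $\psi\colon\mathcal D\to\mathbb R$ is smooth, then $\psi\circ F$ is constant on fibres. So every stationary point $x$ of $R+\psi\circ F$ is critical, and the Hessian there restricts on $\ker F'(x)$ to the Hessian of $R|_{S_{F(x)}}$.

Our first result shows that convexity is very rigid.

**Theorem 2.4** (Convex distances). *Under (A1), a convex distance exists if and only if $F=\Psi\circ P$, where $P$ is an orthogonal projector in $X$ and $\Psi\colon P(U)\to\mathcal D$ is a diffeomorphism.*

*Proof.* If $F=\Psi\circ P$, then $\Phi=\Psi^{-1}$ in (4) gives the convex functionals $\frac12\|Px-\Psi^{-1}(y)\|^2$.

Conversely, let $D$ be convex. Each fibre is the set of minimizers of some $d_y$, hence convex. Let $x,x'\in S_z$. Differentiating $F$ along the segment between them gives $x'-x\in\ker F'(x)$. In fibre coordinates centred at $x$ we therefore have $k=x'-x$ on $S_z$. Consequently,

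$$S_z\subset x+\ker F'(x),\qquad x+h\in S_z\ \text{ for all small }h\in\ker F'(x). \tag{7}$$

Next we show that $F'(x)=F'(x')$. For any $y\in\mathcal D$, the point $x$ minimizes the convex functional $d_y-\langle\nabla d_y(x),\cdot\rangle$. Since $d_y(x')=d_y(x)$ and $\nabla d_y(x)\perp\ker F'(x)$, so does $x'$. Hence $\nabla d_y(x')=\nabla d_y(x)$, that is,
$$\big(F'(x)-F'(x')\big)^*\nabla_zD(z,y)=0\quad\text{for all }y\in\mathcal D.$$
It suffices to show that the vectors $\nabla_zD(z,y)$ span a dense subspace of $T_z\mathcal D$. Otherwise some $F'(x)w\ne0$ is orthogonal to all of them. For small $t>0$ we have $y:=F(x+tw)\neq z$, and convexity gives the contradiction
$$0=d_y(x+tw)\ge d_y(x)+t\langle\nabla_zD(z,y),F'(x)w\rangle=d_y(x)>0.$$

So $F'$ is constant on fibres. By (7), $F''(x)[h,w]=0$ for all $h\in\ker F'(x)$ and $w\in X$. Now fix any $h\in X$ and a segment $x_t=x+tw$ in $U$, and set $a(t)=F'(x_t)h$. Then (6) yields
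$$\|a'(t)\|=\big\|F''(x_t)[(I-Q(x_t))h,w]\big\|\le C\|a(t)\|.$$
By Gronwall's lemma, $a$ vanishes everywhere or nowhere. Thus $N:=\ker F'(x)$ does not depend on $x$.

Let $P$ project onto $N^\perp$. As $U$ is convex, $F=\Psi\circ P$ for a smooth map $\Psi$ with bijective derivative. By (7), $\Psi$ is injective. □

Suppose the hypotheses of [6, Theorem 2.9] are to hold for all small perturbations of the data, with $d_y$ as in (3). Wherever (A1) holds near the solution, Theorem 2.4 then forces $F$ to be locally linear up to a change of data coordinates.

The other two properties depend on the following well-posedness condition.

(W) *There is a continuous map $\sigma\colon\mathcal D\to U$ such that $\sigma(y)$ is a nondegenerate solution of (2) for each $y$.*

**Proposition 2.5** (Construction of the converter). *Under Assumption 2.1 and (W), the maps $\sigma$ and $V$ are smooth, and there is a converter satisfying (5).*

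*Proof.* In fibre coordinates, $\sigma(z)$ solves $\partial_kR(z,k)=0$ with invertible $\partial_k^2R$. Being continuous, $\sigma$ agrees locally with the smooth solution given by the implicit function theorem. Hence $\sigma$ and $V=R\circ\sigma$ are smooth. The function

$$g:=R-V\circ F \tag{8}$$

is non-negative and vanishes on $\sigma(\mathcal D)$. So $\nabla g(\sigma(z))=0$, which means $\nabla R(\sigma(z))=F'(\sigma(z))^*\nabla V(z)$.

Let $\bar y=F(\bar x)$, and let $M_c>0$ bound $\|F'\|$ on $K_c$. From (A2) we get $R(x)\ge\mu\|x-\bar x\|^2$ and $\|\nabla R(x)\|^2\ge4\mu R(x)$. Taking $x=\sigma(z)$, we obtain

$$V(z)\ge\frac{\mu}{M_c^2}\|z-\bar y\|^2,\qquad \|\nabla V(z)\|^2\ge\frac{4\mu}{M_c^2}V(z)\qquad\text{if }V(z)\le c. \tag{9}$$

In particular, $V$ has a coercive Hessian at its zero $\bar y$. The Morse–Palais lemma [11] states that a smooth function on a Hilbert manifold with such a minimum equals $\frac12\|\varphi\|^2$ in some smooth chart $\varphi$ around that point. Let $Z$ be the Hilbert space in which $\varphi$ takes its values, and put $\xi_0(z):=\varphi'(z)^{-1}\varphi(z)$. By (9) we can choose $a>0$ such that $\varphi$ maps $\{V<2a\}$ onto the open ball of radius $2\sqrt a$, and $\xi_0$ is bounded on this set.

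Take a smooth $\chi\colon\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,a]$ and $\chi=0$ on $[3a/2,\infty)$. Define a smooth vector field on $\mathcal D$ by
$$\xi:=\chi(V)\,\xi_0+(1-\chi(V))\,\frac{2V\,\nabla V}{\|\nabla V\|^2}.$$
Then $\langle\nabla V,\xi\rangle=2V$, so the flow $\theta_t$ of $\xi$ satisfies $V(\theta_tz)=e^{2t}V(z)$.

This flow exists for all $t\in\mathbb R$. Indeed, on a bounded time interval a trajectory stays in some set $\{V\le c\}$, where $\xi$ is bounded by (9). The trajectory is thus Lipschitz in $Y$ and has limits at the ends of the interval. These limits lie in $\mathcal D$ because $\{V\le c\}$ is closed in $Y$. Hence the trajectory can be continued.

Now set
$$\Phi(z):=e^t\varphi(\theta_{-t}z)\quad\text{for any $t$ with }e^{-2t}V(z)<a.$$
On $\{V<a\}$ we have $\varphi\circ\theta_{-t}=e^{-t}\varphi$ for $t\ge0$, so the definition does not depend on $t$. The map $\Phi$ is smooth and has the smooth inverse $q\mapsto\theta_t(\varphi^{-1}(e^{-t}q))$, where $t$ is large. Finally, $\frac12\|\Phi(z)\|^2=e^{2t}V(\theta_{-t}z)=V(z)$. □

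For any converter $\Phi$ and any $y\in\mathcal D$, we write
$$G:=\Phi\circ F,\qquad s:=\sigma\circ\Phi^{-1},\qquad p:=\Phi(y),\qquad H(q):=V(\Phi^{-1}(q))+\tfrac v2\|q-p\|^2.$$
With $g$ from (8), we then have $f_{v,y}=g+H\circ G$.

**Lemma 2.6.** *Let Assumption 2.1 and (W) hold, and let $\Phi$ be a converter. Then $s(q)$ is stationary for $f_{v,y}$ if and only if $\nabla H(q)=0$. In that case, $f_{v,y}''(s(q))$ is coercive if and only if $H''(q)$ is. If $q$ minimizes $H$, then $s(q)$ minimizes $f_{v,y}$.*

*Proof.* Let $x=s(q)$. The first claim holds because $\nabla g(x)=0$ and $G'(x)$ is onto. The last holds because $g\ge0=g(x)$.

Decompose $h\in X$ as $h=h_0+s'(q)\zeta$ with $\zeta=G'(x)h$. Since $G\circ s$ is the identity, $h\mapsto(h_0,\zeta)$ is an isomorphism onto $\ker F'(x)\times Z$. Differentiating $\nabla g\circ s=0$ gives $g''(x)s'(q)=0$. At a stationary point we thus have
$$f_{v,y}''(x)[h,h]=g''(x)[h_0,h_0]+H''(q)[\zeta,\zeta].$$
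The first term is coercive in $h_0$ because $x$ is nondegenerate. □

For a converter satisfying (5), completing the square gives

$$f_{v,y}(x)=g(x)+\frac{1+v}{2}\|G(x)-tp\|^2+tV(y),\qquad t:=\frac v{1+v}. \tag{10}$$

**Theorem 2.7** (Continuable distances). *Under Assumption 2.1, a regular continuable distance exists if and only if (W) holds. In that case $D_\Phi$ is continuable for every converter satisfying (5), and the path*

$$x_{v,y}=s\Big(\frac v{1+v}\Phi(y)\Big) \tag{11}$$

*consists of global minimizers.*

*Proof.* If (W) holds, all assertions follow from Proposition 2.5, Lemma 2.6 and (10).

Conversely, let $D$ be regular and continuable. We show that $\sigma(y):=x_{\infty,y}$ is continuous. Let $\mathcal G$ be the set of triples $(v,y,x)$ such that either $v<\infty$ and $\nabla f_{v,y}(x)=0$, or $v=\infty$ and $x$ is a critical point in $S_y$.

Near each $(v,y,x_{v,y})$, the set $\mathcal G$ is the graph of a continuous function of $(v,y)$. For $v<\infty$ this is the implicit function theorem. Near $v=\infty$ we use fibre coordinates and $\alpha=1/v$, in which $\mathcal G$ is described by
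$$\partial_zD(z,y)+\alpha\,\partial_zR(z,k)=0,\qquad \partial_kR(z,k)=0.$$
For $\alpha=0$, the first equation is locally equivalent to $z=y$. The Jacobian with respect to $(z,k)$ is then block triangular, with coercive diagonal blocks $\partial_z^2D$ and $\partial_k^2R$. So the implicit function theorem applies again.

Fix $y_0$. By compactness, there are numbers $0=w_0<\dots<w_l=\infty$, a neighbourhood $O$ of $y_0$, and continuous maps $\gamma_i\colon[w_{i-1},w_i]\times O\to U$ with graphs in $\mathcal G$ and $\gamma_i(v,y_0)=x_{v,y_0}$. By the local graph property, consecutive maps agree at the points $w_i$ after shrinking $O$. They thus form one continuous map $\gamma$ on $[0,\infty]\times O$.

For $y\in O$, the set $\{v:\gamma(v,y)=x_{v,y}\}$ is closed, and it is open by the local graph property. It contains $0$, since $\bar x$ is the only stationary point of $R$. Hence it is all of $[0,\infty]$, and $\sigma=\gamma(\infty,\cdot)$ on $O$. □

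The path (11) is a straight segment in the converted data, however oscillatory $F$ may be. Stationary points away from this path are the subject of the next theorem.

**Theorem 2.8** (Trap-free distances). *Under Assumption 2.1, the following are equivalent:*

(i) *A regular trap-free distance exists.*

(ii) *Every fibre contains exactly one critical point, and this point is nondegenerate.*

*If these hold, then (W) holds, and for a converter $\Phi$ the distance $D_\Phi$ is trap-free if and only if $V\circ\Phi^{-1}$ is convex. In particular, the converter of Proposition 2.5 gives a trap-free distance.*

*Proof.* Assume (i), and let $x\in S_z$ be critical. Then $\nabla R(x)=F'(x)^*\lambda$ for some $\lambda\in T_z\mathcal D$. Differentiating the identity $\partial_zD(y,y)=0$ in a chart gives $\partial_y\partial_zD=-\partial_z^2D$ on the diagonal. So $y\mapsto\nabla_zD(z,y)$ maps a neighbourhood of $z$ onto a neighbourhood of $0$. For large $v$ there is therefore a $y\in\mathcal D$ with $\nabla_zD(z,y)=-\lambda/v$, which means $\nabla f_{v,y}(x)=0$.

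By (i), $x$ is the unique global minimizer of $f_{v,y}$ and has a coercive Hessian. Restricting to $S_z$ shows that $x$ is nondegenerate and is the unique minimizer of $R$ on $S_z$. Since every fibre contains a minimizer, (ii) follows.

Assume (ii). The critical point $\sigma(y)$ in $S_y$ must be the solution of (2). The implicit function theorem continues it to critical points of nearby fibres, and these agree with $\sigma$ by uniqueness. Thus (W) holds.

Let $\Phi$ be any converter and $W:=V\circ\Phi^{-1}$. Every stationary point of $f_{v,y}$ is critical, so it has the form $s(q)$. If $W$ is convex, then $H$ is strongly convex on $Z$, and $D_\Phi$ is trap-free by Lemma 2.6. With Proposition 2.5 this proves (i).

Finally, let $D_\Phi$ be trap-free. Given $q\in Z$ and $v>0$, choose $y$ with $p=q+\nabla W(q)/v$. Then $\nabla H(q)=0$, so $W''(q)+vI$ is coercive by Lemma 2.6. Letting $v\to0$ shows that $W$ is convex. □

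Criterion (ii) becomes quantitative when $R$ measures the distance from a prior. Put
$$\rho:=\inf\Big\{\frac{\|x'-x\|^2}{2\|(I-Q(x))(x'-x)\|}\;:\;x\ne x'\in U,\ F(x)=F(x')\Big\}\in[0,\infty].$$
This is Federer's expression for the reach [3, Theorem 4.18], minimized over all fibres. It only involves pairs with identical data.

**Corollary 2.9** (Sharp radius). *Let (A1) hold, and let $F$ be weakly sequentially closed with bounded derivative on each closed ball in $U$. Restrict $F$ to an open ball $B_r(\bar x)\subset U$, and let*
$$R(x)=\frac{\|x-\bar x\|^2}{r^2-\|x-\bar x\|^2}.$$
*If $r\le\rho$, some converter gives a trap-free distance on this ball. If $U=X$ and $r>\rho$, there is a centre $\bar x$ for which no regular distance is trap-free.*

*Proof.* The restricted problem satisfies Assumption 2.1, and $x$ is critical exactly if $x-\bar x\perp\ker F'(x)$. For such $x$ and any $x'$ in the same fibre,
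$$\begin{aligned}\|x'-\bar x\|^2-\|x-\bar x\|^2&=\|x'-x\|^2+2\langle x-\bar x,(I-Q(x))(x'-x)\rangle\\&\ge\Big(1-\frac{\|x-\bar x\|}{\rho}\Big)\|x'-x\|^2.\end{aligned}$$
If $r\le\rho$, then $x$ is nondegenerate and is the unique minimizer on its fibre. So (ii) holds.

If $r>\rho$, choose $r'<r$ and a pair $x,x'$ whose quotient in the definition of $\rho$ is less than $r'$. Let $n$ be the unit vector in the direction of $(I-Q(x))(x'-x)$, and set $\bar x=x+r'n$. Then $x$ is critical, but the identity above gives $\|x'-\bar x\|<r'=\|x-\bar x\|$. So (ii) fails. □

The network in [6] acts on each seismogram separately. Such an architecture needs more than (ii): every subset of the traces must define a problem whose stationary points are optimal.

**Proposition 2.10** (Trace-by-trace converters). *Let $F=(F_1,\dots,F_l)\colon U\to Y_1\times\dots\times Y_l$ and $R$ be smooth, and let $\Phi_i$ be diffeomorphisms of the Hilbert spaces $Y_i$ onto Hilbert spaces. Suppose that, for all $y_i\in Y_i$ and $v>0$, every stationary point of*
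$$R(x)+\frac v2\sum_{i=1}^l\|\Phi_i(F_i(x))-\Phi_i(y_i)\|^2$$
*is a global minimizer. Let $J\subset\{1,\dots,l\}$. If $\nabla R(x)=\sum_{i\in J}F_i'(x)^*\lambda_i$, then $x$ minimizes $R$ on $\{x':F_i(x')=F_i(x)\text{ for }i\in J\}$.*

*Proof.* With $G_i=\Phi_i\circ F_i$, write $\nabla R(x)=\sum_iG_i'(x)^*\omega_i$, where $\omega_i=0$ for $i\notin J$. For $v>0$ choose $y_i$ with $\Phi_i(y_i)=G_i(x)+\omega_i/v$. Then $x$ is stationary, hence a global minimizer. For every competitor $x'$ this gives
$$R(x)\le R(x')+\frac v2\sum_{i\notin J}\|G_i(x')-G_i(x)\|^2.$$
Let $v\to0$. □

This condition can fail even when a joint converter gives a convex distance, see Example A.3.

## 3. Numerical realization

Now let $\dim X<\infty$. Given $0=v_0\le v_1\le\dots$ and tolerances $\varepsilon_n>0$, we consider the warm-started inexact penalty method of [6] in the form

$$x_0=\bar x,\qquad f_{v_n,y}(x_n)\le f_{v_n,y}(x_{n-1}),\qquad\|\nabla f_{v_n,y}(x_n)\|\le\varepsilon_n. \tag{12}$$

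The sublevel sets of $f_{v_n,y}$ are compact, so gradient descent with an Armijo line search finds such an $x_n$ in finitely many steps.

Suppose that (2) has a unique solution $\sigma(y)$ for every $y\in\mathcal D$. Then $\sigma$ is continuous. Indeed, if $y_j\to y$, fibre coordinates at $\sigma(y)$ give $\limsup V(y_j)\le V(y)$. So the points $\sigma(y_j)$ stay in a compact set, and all their accumulation points solve (2) for $y$. If the solutions are also nondegenerate, (W) follows.

**Theorem 3.1** (Convergence). *Let $\dim X<\infty$ and let Assumption 2.1 hold. Suppose that (2) has a unique, nondegenerate solution for every $y\in\mathcal D$, and use a converter satisfying (5). For every $c>0$ there are $C,\varepsilon_*>0$ and $\beta>1$ such that the following hold for all $y$ with $V(y)\le c$.*

(a) *If $\varepsilon_n\le\varepsilon_*$ and $1+v_n\le\beta(1+v_{n-1})$ for all $n\ge1$, then every sequence (12) satisfies*
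$$\|x_n-\sigma(y)\|\le C\Big(\varepsilon_n+\frac1{1+v_n}\Big).$$

(b) *If condition (ii) of Theorem 2.8 holds, no warm start is needed: for all $x\in K_c$ and $v\ge0$,*
$$\|x-\sigma(y)\|\le C\Big(\|\nabla f_{v,y}(x)\|+\frac1{1+v}\Big).$$

*Proof.* The set $K:=K_{c+1}$ is compact and convex, and $\pi:=\sigma\circ F$ maps it into itself. All constants below are independent of $v$ and $y$.

We first claim that, for some $\eta\in(0,1]$,

$$\|x-\pi(x)\|\le C\|Q(x)\nabla R(x)\|\quad\text{for all }x\in K\text{ with }g(x)\le\eta. \tag{13}$$

Near a point of $\sigma(\mathcal D)$, the matrix $\partial_k^2R$ is uniformly positive definite in fibre coordinates. Hence $\|k-k(z)\|\le C\|\partial_kR(z,k)\|$, where $k(z)$ is the coordinate of $\sigma(z)$. This is the desired inequality near that point. Finitely many such neighbourhoods cover $K\cap\sigma(\mathcal D)$. By uniqueness of solutions, $g$ is positive on the compact remainder of $K$, which proves (13). Under (ii), $Q\nabla R$ does not vanish on this remainder, so the inequality holds on all of $K$.

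Let $x\in K$ satisfy the inequality in (13), and put $\varepsilon=\|\nabla f_{v,y}(x)\|$. Since $Q\nabla R=Q\nabla f_{v,y}$, we have $\|x-\pi(x)\|\le C\varepsilon$. Both $g$ and $\nabla g$ vanish at $\pi(x)$, so $g(x)\le C\varepsilon^2$ and $\|\nabla g(x)\|\le C\varepsilon$. By (10),
$$\nabla f_{v,y}(x)=\nabla g(x)+(1+v)G'(x)^*(G(x)-tp).$$
As $G'^*$ is uniformly bounded below on $K$, we get $(1+v)\|G(x)-tp\|\le C\varepsilon$. Moreover, $\pi(x)=s(G(x))$, $\sigma(y)=s(p)$, and $s$ is Lipschitz on bounded sets. It follows that

$$\|x-\sigma(y)\|\le C\Big(\varepsilon+\frac1{1+v}\Big),\qquad E_v(x):=f_{v,y}(x)-tV(y)\le C_1\varepsilon^2. \tag{14}$$

This proves (b).

For (a), choose $\beta>1$ and $\varepsilon_*>0$ with $2\beta C_1\varepsilon_*^2+2c(\beta-1)^2\le\eta$. We show by induction that $E_{v_n}(x_n)\le C_1\varepsilon_*^2$. For $n=0$ we have $E_0(\bar x)=0$. With $t_n=v_n/(1+v_n)$, the growth condition gives $(1+v_n)(t_n-t_{n-1})^2\le(\beta-1)^2$. Using (10), (12) and $\|p\|^2\le2c$, we obtain
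$$E_{v_n}(x_n)\le E_{v_n}(x_{n-1})\le2\beta E_{v_{n-1}}(x_{n-1})+2c(\beta-1)^2\le\eta.$$
Thus $g(x_n)\le\eta$ and $R(x_n)\le f_{v_n,y}(x_n)\le c+1$. So (13) and (14) apply to $x_n$. This completes the induction and proves (a). □

For noisy data $y^\delta\in\mathcal D$ with $V(y^\delta)\le c$ and $\|y^\delta-y\|\le\delta$, the bounds acquire the additional term $\|\sigma(y^\delta)-\sigma(y)\|=O(\delta)$.

A network can only approximate the converter. The next result shows that this is enough, uniformly in $v$.

**Proposition 3.2** (Imperfect training). *Let $\dim X<\infty$, let Assumption 2.1 and condition (ii) of Theorem 2.8 hold, and let $\Phi$ be a converter satisfying (5). Fix $c>0$. If a smooth $\widetilde\Phi\colon\mathcal D\to Z$ is sufficiently $C^2$-close to $\Phi$ on $\{V\le c\}$, then, for all $v>0$ and all $y$ with $V(y)\le c$, the penalty functional for $D_{\widetilde\Phi}$ has exactly one stationary point in $K_c$. This point is its global minimizer.*

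*Proof.* The functional dominates $R$ and takes the value $V(y)\le c$ at $\sigma(y)$. So it has a global minimizer in $K_c$.

Let $\Theta=\widetilde\Phi\circ\Phi^{-1}$, which is $C^2$-close to the identity on the ball $B=\{\|q\|^2\le2c\}$. Every stationary point in $K_c$ equals $s(q)$ for some $q\in B$ with
$$\Theta'(q)^{-\top}q+v\,\Theta(q)=v\,\widetilde\Phi(y).$$
The maps $q\mapsto\Theta'(q)^{-\top}q$ and $\Theta$ are $C^1$-close to the identity, hence strictly monotone on $B$. The equation therefore has at most one solution. □

If $\dim Y<\infty$, such a $\widetilde\Phi$ can be a finite network. Networks with one hidden layer and a smooth, bounded, non-constant activation are dense in $C^2$ on compact sets [7].

## 4. Full waveform inversion

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, and put $\Omega_T=(0,T)\times\Omega$. We take $X=H^2(\Omega)$, which embeds compactly into $C(\overline\Omega)$. For a velocity $\nu\in X$ with $\min\nu>0$, let $u=L_\nu b$ be the weak solution of
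$$\nu^{-2}\partial_t^2u-\Delta u=b,\qquad u|_{\partial\Omega}=0,\qquad u(0)=\partial_tu(0)=0.$$
We fix a source $b\in C^\infty([0,T],L^2(\Omega))$ vanishing near $t=0$ and a bounded linear measurement operator $M\colon L^2(\Omega_T)\to\mathbb R^m$. The forward operator is $F(\nu)=ML_\nu b$.

By the energy estimate, $L_\nu\colon L^2(\Omega_T)\to H^1(\Omega_T)$ is bounded, locally uniformly in $\nu$. Hence $L_\nu$ is compact in $L^2(\Omega_T)$. It commutes with $\partial_t$ on functions that are smooth in time and vanish near $t=0$. Iterating the identity
$$L_{\tilde\nu}b-L_\nu b=-L_{\tilde\nu}\big((\tilde\nu^{-2}-\nu^{-2})\,\partial_t^2L_\nu b\big)$$
shows that $F$ is smooth with respect to the supremum norm; compare [9] for the first derivative. With $L=L_\nu$ and $\gamma=-2h/\nu^3$, it gives

$$\begin{aligned}F'(\nu)h&=-ML(\gamma\,\partial_t^2u),\\ F''(\nu)[h,h]&=2ML\big(\gamma\,L(\gamma\,\partial_t^4u)\big)-3F'(\nu)[h^2/\nu].\end{aligned} \tag{15}$$

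We call $\nu$ *generic* if the rank of $F'$ is constant near $\nu$. The rank is lower semicontinuous and at most $m$, so generic velocities form an open dense set.

**Theorem 4.1.** *Let $\nu$ be generic with $F'(\nu)\ne0$, and let $y=F(\nu)$.*

(a) *No non-negative functional that vanishes exactly on $F^{-1}(y)$ is convex on a ball around $\nu$.*

(b) *On every sufficiently small ball around $\nu$, with $R$ as in Corollary 2.9, some converter gives a trap-free distance.*

*Proof.* By the constant rank theorem, (A1) holds on a small ball $U$ around $\nu$.

(a) Such a functional would make the fibre convex near $\nu$. The derivation of (7) used only this convexity, so $F''(\nu)[h,h]=0$ would hold for all $h\in\ker F'(\nu)$. We show that this is false.

By (15), $F'(\nu)h=\int_\Omega h\kappa$ for some non-zero $\kappa\in L^1(\Omega,\mathbb R^m)$. By polarization, there is a $\chi\in C_c^\infty(\Omega)$ with $\int_\Omega\chi^2\kappa/\nu\ne0$. Let $a_j(r)=\chi(r)\cos(jr_1)$. In the weak-$*$ topology of $L^\infty(\Omega)$, we have $a_j\to0$ and $a_j^2\to\chi^2/2$.

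In particular, $F'(\nu)a_j\to0$. By (6), the functions $h_j:=Q(\nu)a_j\in\ker F'(\nu)$ satisfy $h_j-a_j\to0$ in $X$, hence uniformly. So $h_j$ and $h_j^2$ have the same weak-$*$ limits as $a_j$ and $a_j^2$.

Put $\gamma_j=-2h_j/\nu^3$. Then $\gamma_j\partial_t^4u\to0$ weakly in $L^2(\Omega_T)$, and compactness gives $L(\gamma_j\partial_t^4u)\to0$ strongly. As the $\gamma_j$ are uniformly bounded, (15) yields
$$F''(\nu)[h_j,h_j]\to-\frac32\int_\Omega\frac{\chi^2\kappa}{\nu}\ne0.$$

(b) Shrink $U$ so that $F'$, $F''$ and the constant in (6) are bounded on it. For $x,x'\in U$ with $F(x)=F(x')$, Taylor's formula gives
$$\|(I-Q(x))(x'-x)\|\le C\|F'(x)(x'-x)\|\le C'\|x'-x\|^2.$$
Hence $\rho>0$. Weak sequential closedness follows from the compact embedding, and Corollary 2.9 applies. □

**Remark 4.2.** By part (a), no training can achieve hypotheses (D2) and (D3) of [6] simultaneously at such velocities. This statement concerns the undiscretized velocity and does not decide the matter for the particular grid used in [6]. Part (b) is local. Corollary 2.9 extends it to all balls of radius at most $\rho$ in a region where (A1) holds, but we have not estimated $\rho$ for a realistic acquisition.

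## 5. Conclusion and Outlook

Under Assumption 2.1, the limits of a learned distance are set by the solution sets and the regularization term alone. Convexity requires parallel affine solution sets. Absence of spurious stationary points requires one nondegenerate critical point on each of them. Continuation requires only that the constrained problem be well-posed in the sense of (W). The gap between the last two criteria is consistent with the experiment in [6, Section 4.3], where continuation outperforms direct minimization at the final penalty parameter.

Our converter is built from the value function, so its existence does not by itself give a faster algorithm. This leaves several questions:

- Can it be learned efficiently? Since $V$ is the largest function with $V(F(x))\le R(x)$, forward simulations supply constraints for training. Proposition 3.2, however, asks for accuracy in $C^2$.
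- How does $\rho$ depend on bandwidth and acquisition geometry in FWI?
- Do the criteria extend to non-smooth regularization terms, such as the $L^{1.1}$ term used in [6]?

## Appendix A. Academic examples

The criterion of Theorem 2.4 implies that of Theorem 2.8, since $R$ is strongly convex on convex fibres. The latter implies (W). The first two examples show that neither implication can be reversed.

**Example A.1** (Trap-free, but never convex). Let $U=(a,b)^N$ with $0<a<b$ be a set of cell velocities. Let $A\in\mathbb R^{m\times N}$ be a matrix of ray lengths, with non-negative entries, no zero column, and rank $m<N$. For a wavelet $0\ne w\in C_c^\infty(\mathbb R)$, set
$$\tau(\nu)=A\,(1/\nu_j)_j,\qquad F(\nu)=\big(w(\cdot-\tau_i(\nu))\big)_i\in L^2(\mathbb R)^m,$$
$$R(\nu)=\sum_{j=1}^N\Big(\frac1{\nu_j-a}+\frac1{b-\nu_j}-\frac4{b-a}\Big).$$
Translation of $w$ embeds $\mathbb R$ into $L^2(\mathbb R)$, so Assumption 2.1 holds.

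We have $\tau''(\nu)[h,h]=2A(h_j^2/\nu_j^3)_j\ne0$ for all $h\ne0$. The fibres thus have positive dimension but contain no segments, and no convex distance exists.

In the slownesses $\varsigma_j=1/\nu_j$, the map $\tau$ is linear, and the summands of $R$ have second derivatives $2a(1-a\varsigma_j)^{-3}+2b(b\varsigma_j-1)^{-3}>0$. Hence the squared traveltime difference is trap-free on all of $U$, for every wavelet. In this model the time-shift training goal of [5] succeeds without producing convexity. Least squares can fail completely: if $F_i(\bar x)$ and $y_i$ have disjoint supports for all $i$, then $\bar x$ is a local minimizer for every $v$.

**Example A.2** (Continuable, but never trap-free). On $\mathbb R^2$, let $R(x)=\frac12\|x\|^2$ and $F(x)=x_2(2+\cos x_1)/3$. On the fibre $S_y$,
$$2R=x_1^2+\frac{9y^2}{(2+\cos x_1)^2}\ge x_1^2+y^2.$$
So (W) holds with $\sigma(y)=(0,y)$. If $8y^2>3\pi^2$, the value at $x_1=2\pi$ is smaller than that at $x_1=\pi$. There is then a second local minimizer on $S_y$, and no regular distance is trap-free.

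**Example A.3** (Joint versus trace-by-trace converters). On $\mathbb R^3$, let $R(x)=\frac12\|x\|^2$ and $F(x)=(x_1,\,x_2-x_1^2)$. The converter $\Phi(z)=(z_1,\,z_2+z_1^2)$ gives a convex, trap-free distance.

At $x=(0,-1,0)$ we have $\nabla R(x)=-\nabla F_2(x)$. However, $x'=(1/\sqrt2,-1/2,0)$ satisfies $F_2(x')=F_2(x)$ and $R(x')=3/8<R(x)$. By Proposition 2.10, no pair of diffeomorphisms of $\mathbb R$ applied to the two components separately gives a trap-free distance.
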